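# On the Zero-Delay Energy-Distortion Exponent of Heavy-Tailed Sources Under Additive White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-distortion exponent is determined for a scalar source whose density has a power-law tail of index $\alpha>2$, when a single sample is sent over an additive white Gaussian noise channel with unlimited bandwidth and a peak energy constraint. The exponent equals $1/6$, its value for uniform and Gaussian sources, if and only if $\alpha\ge 10/3$. For $2<\alpha<10/3$ it is given by an explicit variational formula. In that range it strictly exceeds what any signal set with nonnegative correlations, and in particular any orthogonal one, can attain. The energy penalty for nonnegative correlations tends to 3 dB as $\alpha\downarrow2$.

**Index Terms:** Companding, energy-distortion exponent, heavy tails, joint source-channel coding, unequal error protection, zero-delay.

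## I. Introduction

Consider a sensor that must report each reading as soon as it is taken, over an additive white Gaussian noise (AWGN) channel. It has a fixed energy allowance per reading and may use the channel any number of times. If $D(\gamma)$ is the least mean square error (MSE) at energy-to-noise ratio $\gamma$, its performance is summarized by the *energy-distortion exponent* [1], [2]
$$\Theta=\lim_{\gamma\to\infty}-\frac1\gamma\ln D(\gamma).$$

Burnashev [3] showed that $\Theta=1/6$ for a uniform source. This value is attained by quantization followed by orthogonal signaling; see also [4]. Sevinç and Tuncel [1] optimized the compander of that scheme for uniform and Gaussian sources, and suggested that their method carries over to other unbounded sources. Lev and Khina [5] gained a polynomial factor for the same two sources with analog pulse position modulation (PPM).

In the analysis of [1], a decoding error costs the second moment of the quantizer's point density. For a Gaussian source, this cost affects only a constant. We ask whether it can affect the exponent: *how heavy can the tail of the source be before $1/6$ is lost, and what replaces it?*

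Our main contribution is the exact exponent for sources with a power-law tail of index $\alpha>2$, in the sense of (4) and (5) below. Pareto and Student-$t$ sources are examples. We also find the best exponent $\Theta_+$ of encoders whose signals have pairwise nonnegative inner products, a class that contains the schemes of [1] and [5]. The general formula is (9), and it has three consequences.

1. If $\alpha\ge10/3$, then $\Theta=\Theta_+=1/6$.
2. If $2<\alpha<10/3$, then $\Theta_+<\Theta<1/6$, and
$$\Theta_+=\frac{2t(1-t)}{3-(1-\sqrt6\,t)_+^2},\qquad t=\frac{2(\alpha-2)}{\alpha+2}.\tag{1}$$
3. At the two ends of this range,
$$\Theta=\frac16-\frac{(10-3\alpha)^3}{2048}+O\big((10-3\alpha)^4\big)\qquad(\alpha\uparrow10/3),\tag{2}$$
$$\Theta\sim\alpha-2,\qquad\Theta_+\sim\frac{\alpha-2}{2}\qquad(\alpha\downarrow2).\tag{3}$$

Section II sets up the model and states the formula. Sections III and IV construct the optimal scheme, and Section V proves the converse. Section VI derives the three consequences, and Section VII relates them to earlier work.

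## II. System Model

A measurable encoder $\phi:\mathbb R\to\mathbb R^N$ sends the source $X$ over the channel
$$V=\phi(X)+W,\qquad W\sim\mathcal N(0,\mathbf I_N),$$
subject to $\|\phi(z)\|^2\le\gamma$ for every $z$. The noise is independent of $X$, and the decoder outputs $\hat X=\psi(V)$. We let $D(\gamma)$ be the infimum of $\mathbb E[(X-\hat X)^2]$ over $N$, $\phi$ and $\psi$. The exponent $\Theta_+$ is defined under the further restriction that $\langle\phi(z),\phi(z')\rangle\ge0$ for all $z,z'$.

We say that $X$ has tail index $\alpha$ if, as $z\to+\infty$,
$$\Pr[|X|>z]\le z^{-\alpha+o(1)},\tag{4}$$
and $X$ has a density $f$ with
$$f(z)\ge z^{-\alpha-1-o(1)}.\tag{5}$$

Throughout, let
$$k=\frac2{\alpha-2},\qquad b(t)=1-(1-\sqrt6\,t)_+^2.$$
For $0\le y\le x\le1$, define
$$K_t(x,y)=\frac{t[x+2k(x-y)]+(2-t)y+b(t)x}{t(1-t)},\qquad K(x,y)=K(y,x)=\inf_{0<t\le1/2}K_t(x,y).\tag{6}$$
By homogeneity, $K(x,y)=x\,g(y/x)$ for $y\le x$, where $g(r)=K(1,r)$. The function $g$ is a nonnegative infimum of affine functions, so it is concave and continuous on $[0,1]$. Hence $K$ is continuous.

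With $A_1=2x+y+2k(x-y)$, $A_2=x+2y$ and $\omega=(\sqrt6-1)^2$, we can rewrite (6) as
$$K_t=\begin{cases}\dfrac{A_1}{1-t}+\dfrac{A_2}{t},&t\ge1/\sqrt6,\\[2mm]6x+\dfrac{A_1-\omega x}{1-t}+\dfrac{2y}{t},&t\le1/\sqrt6.\end{cases}\tag{7}$$
This is continuously differentiable in $t$. If $k\ge3/2$ or $x=y$, then $A_1\ge3x\ge\omega x$, so it is also convex in $t$, and
$$K=\begin{cases}(\sqrt{A_1}+\sqrt{A_2})^2,&A_1\le\omega A_2,\\6x+(\sqrt{A_1-\omega x}+\sqrt{2y})^2,&A_1\ge\omega A_2.\end{cases}\tag{8}$$
In particular, $K(x,x)=12x$ for every $k$.

**Theorem.** *Let $\alpha>2$ and let $X$ satisfy (4) and (5). Then both exponents exist, and*
$$\Theta=\frac2{\mathcal E},\qquad\mathcal E=\max_\mu\iint K(x,y)\,d\mu(x)\,d\mu(y),\qquad\Theta_+=\frac2{\max K},\tag{9}$$
*where $\mu$ ranges over probability measures on $[0,1]$. These values are achievable under (4) alone.*

The target distortion will be written as $e^{-2n}$. We use the notation
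$$M_x=e^{nk(1-x)},\qquad N_x=\lceil e^{nx}\rceil,\qquad\text{so that}\quad M_x^{2-\alpha}e^{-2nx}=e^{-2n}.\tag{10}$$
Thus source values of magnitude about $M_x$ need about $N_x$ quantization levels. The quantity $2nK(x,y)$ will turn out to be the squared distance needed between the signals for magnitudes $M_x$ and $M_y$.

## III. Transmission of a Heavy-Tailed Source

Let $n$ be an integer and let $x$ range over $\{1/n,2/n,\dots,1\}$. Assign $X$ to *shell* $x$ if $M_x$ is the smallest of these magnitudes with $|X|\le M_x$. By (4), this has probability at most $M_x^{-\alpha}e^{o(n)}$, uniformly in $x$. In shell $x$, use an $N_x$-level uniform quantizer on $[-M_x,M_x]$.

Suppose we have vectors $c_x$, called *centers*, and a constant $G$ independent of $n$ such that
$$\|c_x\|^2+12x\le G,\qquad\tfrac12\|c_x-c_y\|^2+6x+6y\ge K(x,y).\tag{11}$$
Level $i$ of shell $x$ is sent as
$$s_{x,i}=\sqrt n\,c_x+\sqrt{12nx}\,e_{x,i},$$
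where the $e_{x,i}$ are orthonormal and orthogonal to all centers. If $|X|>M_{1/n}$, any codeword is sent. The energy never exceeds $nG$.

Let $\mathcal L(s)=\exp(\langle s,V\rangle-\|s\|^2/2)$. The receiver selects the shell with the largest score
$$\Lambda_x=\frac{M_x^{-\alpha}}{N_x}\sum_i\mathcal L(s_{x,i})$$
and outputs the maximum-likelihood level in that shell.

Three contributions to the MSE are at most $e^{-2n+o(n)}$ by (4) and (10):

- Overload contributes at most $4\,\mathbb E[X^2;|X|>M_{1/n}]$.
- Correct decoding in shell $x$ leaves a squared error of at most $M_x^2e^{-2nx}$.
- A wrong level in the correct shell costs at most $4M_x^2$, and has conditional probability at most $N_xe^{-3nx}\le2e^{-2nx}$.

It remains to treat errors between shells $y<x$, which cost at most $4M_y^2$. By symmetry, the probability $P_{x\to y}$ of selecting shell $y$ does not depend on which level of shell $x$ was sent. Let $\mathbb E_0$ denote expectation when $V$ is pure noise. For $0<t\le1/2$,
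$$M_x^{-\alpha}P_{x\to y}+M_y^{-\alpha}P_{y\to x}\le\mathbb E_0[\min(\Lambda_x,\Lambda_y)]\le\mathbb E_0[\Lambda_x^t\Lambda_y^{1-t}].$$

The last expectation factors over three orthogonal subspaces. The centers contribute $\exp(-nt(1-t)\|c_x-c_y\|^2/2)$. With $a=\max(t,1/\sqrt6)$, the pulses of shell $x$ contribute
$$\begin{aligned}\mathbb E_0\Big[\Big(\sum_i\mathcal L(\sqrt{12nx}\,e_{x,i})\Big)^t\Big]&\overset{(i)}\le\Big(\mathbb E_0\Big[\Big(\sum_i\mathcal L(\sqrt{12nx}\,e_{x,i})\Big)^a\Big]\Big)^{t/a}\\&\overset{(ii)}\le\big(N_xe^{-6a(1-a)nx}\big)^{t/a}\le2e^{nx[b(t)-6t(1-t)]},\end{aligned}$$
where $(i)$ is Jensen's inequality and $(ii)$ uses subadditivity of $z\mapsto z^a$, as in Gallager's bounds [6]. By subadditivity alone, the pulses of shell $y$ contribute at most $2e^{ny[1-6t(1-t)]}$. Finally, (10) gives
$$\frac{M_y^2M_x^{-\alpha}}{N_x}\le e^{n[-2+x+2k(x-y)]},\qquad\frac{M_y^{2-\alpha}}{N_y}\le e^{n(-2+y)}.$$
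Multiplying these bounds,
$$M_y^2\,\mathbb E_0[\Lambda_x^t\Lambda_y^{1-t}]\le4\exp\Big\{-2n+nt(1-t)\Big[K_t(x,y)-\tfrac12\|c_x-c_y\|^2-6x-6y\Big]\Big\}.$$
By (11), the infimum over $t$ is at most $4e^{-2n}$. There are fewer than $n^2$ pairs of shells, so the total MSE is at most $e^{-2n+o(n)}$. Taking $n=\lfloor\gamma/G\rfloor$, we conclude that *centers satisfying (11) achieve the exponent $2/G$.*

Mutually orthogonal centers with $\|c_x\|^2=\max K-12x$ satisfy (11) with $G=\max K$, and the resulting signals have nonnegative inner products. This proves achievability of $\Theta_+$ in (9).

## IV. Design of the Centers

We now show that (11) can be met with $G=\mathcal E$. If $k\le3/2$, then for $y\le x$,
$$K(x,y)\le K_{1/2}(x,y)=6x+6y+4k(x-y)\le12x.$$
Since $K(1,1)=12$, this gives
$$\mathcal E=\max K=12\qquad(k\le3/2),\tag{12}$$
and orthogonal centers suffice. For the rest of this section, let $j=2k-3>0$. We will enlarge $K$ to a kernel that can be realized by Euclidean distances, and then check that the enlargement costs no energy.

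### A. An enlarged kernel

By (8), $g$ is piecewise smooth on $(0,1]$. If $t$ is the unique minimizer of $K_t(1,r)$, the envelope theorem gives
$$g'(r)=\frac2t-\frac{2k-1}{1-t}.\tag{13}$$
Thus $g'$ is continuous and decreases from $+\infty$ to $g'(1)=-2j$. Also, $g(0)=j+4+2\sqrt6>j+8$.

By (7), the ratio $q=(1-t)/t$ satisfies $q^2=A_1/A_2$ or $q^2=(A_1-\omega)/(2r)$. In both cases $q^2\le k/r$. In the first case this is equivalent to $2r-(2k-1)r^2\le k$, which holds because $k\ge1$. In the second it follows from $A_1-\omega\le r+2k(1-r)\le2k$. Therefore (13) yields
$$g'(r)\le2q-j\le\sqrt{(2j+6)/r}-j.\tag{14}$$

Cap the slope of $g$ by setting
$$L=\frac{4j^2}{j+8},\qquad\tilde g(r)=12-\int_r^1\min(g'(z),L)\,dz.$$
Let $\tilde K$ be the symmetric kernel equal to $x\tilde g(y/x)$ for $y\le x$. Then $\tilde K\ge K$. Moreover, $\tilde K$ is Lipschitz, and $\tilde K(\cdot,y)$ is concave on each side of $y$.

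### B. Euclidean realization

Let $\nu$ be a signed measure on $[0,1]$ of total mass zero, and let $F(x)=\nu([0,x])$. As $x$ increases through $y$, the derivative $\partial_y\tilde K(x,y)$ jumps by $2g'(1)-12=-8k$. Off the diagonal, the mixed derivative is the symmetric kernel given for $y<x$ by
$$J(x,y)=-\frac y{x^2}\,\tilde g''(y/x)\ge0.$$
Two integrations by parts therefore give
$$\iint\tilde K\,d\nu\,d\nu=-8k\int_0^1F^2\,dx+\iint J(x,y)F(x)F(y)\,dx\,dy.\tag{15}$$

We bound the last term by Schur's test. Use $2F(x)F(y)\le F(x)^2\sqrt{x/y}+F(y)^2\sqrt{y/x}$, and substitute $y=rx$ or $y=x/r$ on the two sides of the diagonal. The term is then at most $\rho\int F^2$, where
$$\rho=-2\int_0^1\tilde g''(r)\sqrt r\,dr=4j+2\int_0^1\tilde g'(z^2)\,dz.$$
Apply $\tilde g'\le L$ for $z\le1/7$ and (14) for $z\ge1/7$. Since $\ln7<2$,
$$\int_0^1\tilde g'(z^2)\,dz\le\frac{L-6j}7+2\sqrt{2j+6}=2\big(\sqrt{2j+6}-u\big),\qquad u=\frac{j(j+24)}{7(j+8)}.$$
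This is less than $6$, because
$$49(j+8)^2\big[(3+u)^2-(2j+6)\big]=j^2(j^2-8j+499)+4144j+9408>0.$$
Hence $\rho\le4j+12=8k$, and (15) is nonpositive for every such $\nu$.

We can now use Schoenberg's construction [7]. Let the probability measure $\mu$ maximize $\iint\tilde K\,d\mu\,d\mu$, with value $\tilde{\mathcal E}$, and put $U(x)=\int\tilde K(x,y)\,d\mu(y)$. Perturbing $\mu$ toward a point mass shows that $U\le\tilde{\mathcal E}$ everywhere, with equality on the support of $\mu$. The kernel
$$-\iint\tilde K\,d(\delta_x-\mu)\,d(\delta_y-\mu)=U(x)+U(y)-\tilde{\mathcal E}-\tilde K(x,y)$$
is positive semidefinite, so on our finite grid it is the Gram matrix of some vectors $c_x$. They satisfy
$$\|c_x\|^2+12x=2U(x)-\tilde{\mathcal E}\le\tilde{\mathcal E},\qquad\tfrac12\|c_x-c_y\|^2+6x+6y=\tilde K(x,y).$$
This is (11) with $G=\tilde{\mathcal E}$.

### C. The enlargement costs no energy

The largest point in the support of $\mu$ is $1$, since otherwise a dilation would increase the objective. Let $x_*$ be the smallest point. We have $x_*<1$, because $\mu=\delta_1$ would give $U=\tilde g>12=\tilde{\mathcal E}$ just to the left of $1$.

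On any gap of the support, $U$ is concave, is at most $\tilde{\mathcal E}$, and equals $\tilde{\mathcal E}$ at both ends. So $U$ is constant on $[x_*,1]$.

Put $p=\mu(\{1\})$. By concavity, $\tilde g(y)-y\tilde g'(y)\ge\tilde g(0)>j+8$, and thus
$$0=U'(1-)=-2jp+\int_{[0,1)}[\tilde g(y)-y\tilde g'(y)]\,d\mu(y)>-2jp+(j+8)(1-p).$$
Every one-sided derivative of $\tilde K(\cdot,y)$ is at least $-2j$, so we also have
$$0=U'(x_*+)\ge p\,\tilde g'(x_*)-2j(1-p).$$
Together these give $p>0$ and
$$\tilde g'(x_*)\le2j\,\frac{1-p}p<\frac{4j^2}{j+8}=L.\tag{16}$$

The cap is therefore inactive on $[x_*,1]$. This interval contains $y/x$ whenever $y\le x$ both lie in the support of $\mu$. Hence $\tilde K=K$ on the support of $\mu\times\mu$, and $\tilde{\mathcal E}=\mathcal E$. This proves achievability of $\Theta$ in (9).

## V. Converse for a Heavy-Tailed Source

The scheme above has three features. Each shell operates at capacity when its energy is divided by six, different shells are separated according to $K$, and all signals fit in a ball. We show that every scheme obeys corresponding constraints. Below, $o_P(\gamma)$ denotes a quantity that tends to zero in probability after division by $\gamma$.

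### A. Filtering and change of measure

Let $I$ be uniform on an index set of size $S$, and let $s=s_I$, where all $\|s_i\|^2\le\gamma$. For an amplitude $0<a\le1$, observe
$$Z_\tau=a\tau s+W_\tau,\qquad0\le\tau\le1,$$
where $W_\tau$ is an independent standard Brownian motion. Let $\pi_\tau$ be the posterior law of $I$, and let $m_\tau$ and $\Sigma_\tau$ be the posterior mean and covariance of $s$. These depend on the past only through $Z_\tau$.

We use the following standard filtering facts [8]. The innovation $B_\tau=Z_\tau-a\int_0^\tau m$ is a Brownian motion, and
$$dB=a(s-m)\,d\tau+dW,\qquad dm=a\Sigma\,dB.\tag{17}$$
The process $Z$ is a causal function of $B$, since $m_\tau$ is Lipschitz in $Z_\tau$. Also,
$$\ln[S\pi_T(I)]=\frac{a^2}2\int_0^T\|s-m\|^2d\tau+a\int_0^T\langle s-m,dW\rangle.\tag{18}$$
The last term has mean zero and variance $O(\gamma)$. The expectation of (18) is Duncan's identity [9].

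Next, let $w$ be adapted to a filtration in which $I$ is known at time zero and $W$ is a Brownian motion. Assume $\|w_\tau\|=O(\sqrt\gamma)$ uniformly, and put
$$\tilde V=s+W_1+\int_0^1w\,d\tau.$$
By Girsanov's theorem, reweighting by $\exp(-\int\langle w,dW\rangle-\frac12\int\|w\|^2)$ gives $(I,\tilde V)$ the law of $(I,V)$, where $V=s+W_1$ is the true channel output. The stochastic integral is $o_P(\gamma)$. Consequently, suppose that on an event of probability bounded away from zero,
$$(I,\tilde V)\in\mathcal A\qquad\text{and}\qquad\tfrac12\int_0^1\|w\|^2d\tau\le c+o_P(\gamma),$$
where $c$ is deterministic. Then
$$\Pr[(I,V)\in\mathcal A]\ge e^{-c-o(\gamma)}.\tag{19}$$

### B. A single shell

Let $I$ be uniform on $\{0,\dots,S-1\}$ with $\ln S=O(\gamma)$. We claim that *if some estimator satisfies $\mathbb E[(\hat I(V)-I)^2]\le e^{o(\gamma)}$, then*
$$H(I\mid as+W_1)=o(\gamma)\qquad\text{for every }a\ge1/\sqrt6.\tag{20}$$

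To prove this, run the observation process at amplitude $1/2$. Fix $0<\eta<1/6$, and put $T_0=\frac23+\eta$, $T_1=\frac23+2\eta$ and $\beta=2/T_0-1<2$.

First condition $I$ on a block of at most $e^R$ indices, and compute all posteriors within that block. By (17), $\int_0^1\mathbb E[\operatorname{tr}\Sigma_\tau^2]\,d\tau\le4\gamma$. As in [10], we may therefore select $T\in[T_0,T_1]$ with $\mathbb E[\operatorname{tr}\Sigma_T^2]\le4\gamma/\eta$. Draw $I'$ from $\pi_T$ using independent randomness, and let $s'=s_{I'}$.

With $h=\int_0^T(m_T-m_\tau)\,d\tau$, conditioning on the path up to time $T$ gives
$$\mathbb E[\langle s-m_T,s'-m_T\rangle^2]=\mathbb E[\operatorname{tr}\Sigma_T^2]=O(\gamma),$$
$$\mathbb E[\langle s-m_T,h\rangle^2]=\mathbb E[h^\top\Sigma_Th]=O(\gamma^{3/2}).$$
Both inner products are thus $o_P(\gamma)$. Expanding $s-m_\tau$ about $m_T$ and using (18) with $\pi_T\le1$,
$$T\|s-m_T\|^2\le\int_0^T\|s-m_\tau\|^2d\tau+o_P(\gamma)\le8R+o_P(\gamma).$$
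The same holds for $s'$, so $\|s-s'\|^2\le16R/T+o_P(\gamma)$.

Now choose $w_\tau=(m_\tau-s)/2$ for $\tau\le T$, and $w_\tau=(s'-s)/2$ afterwards. Then
$$\tfrac12\int_0^1\|w\|^2d\tau\le R+\frac{2(1-T)R}T+o_P(\gamma)\le\beta R+o_P(\gamma),$$
and
$$\tilde V=Z_T+\frac12\int_0^Tm\,d\tau+(1-T)\frac{s+s'}2+W_1-W_T.$$
The law of $(I,I',\tilde V)$ is symmetric in $I$ and $I'$. Hence, for any $\lambda>0$,
$$\Pr[|\hat I(\tilde V)-I|\ge\lambda/2]\ge\tfrac12\Pr[|I-I'|\ge\lambda].$$
By (19), along any sequence of blocks for which the right side stays bounded away from zero,
$$\mathbb E[(\hat I(V)-I)^2\mid\text{block}]\ge\lambda^2e^{-\beta R-o(\gamma)}.\tag{21}$$

We apply this at several scales. Fix $\epsilon>0$, and let $\ell=\lceil e^{\epsilon\gamma}\rceil$ and $Q_d=\lfloor I/\ell^d\rfloor$. Choose $d_0$, depending only on $\eta$, such that $2d>\beta(d+1)$ for all $d\ge d_0$.

For such $d$, take as blocks the level sets of $Q_{d+1}$. By Markov's inequality, the conditional MSE is at most $e^{o(\gamma)}$ outside blocks of total probability at most $1/\gamma$. On the remaining blocks, (21) with $\lambda=\ell^d$ and $e^R=\ell^{d+1}$ forces $\Pr[|I-I'|\ge\ell^d]\to0$ uniformly. So $I'$ locates $Q_d$ within three values with probability tending to one. Since $I'$ is generated from the block and the path up to time $T_1$, Fano's inequality gives
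$$H(Q_d\mid Q_{d+1},Z_{T_1})=o(\gamma).$$

The number of nontrivial scales is bounded, and the chain rule yields $H(I\mid Z_{T_1})\le d_0\epsilon\gamma+o(\gamma)$. Taking expectations in (18),
$$H(I\mid Z_{2/3})\le H(I\mid Z_{T_1})+\eta\gamma/4.$$
Letting $\epsilon\to0$ and then $\eta\to0$ shows that $H(I\mid Z_{2/3})=o(\gamma)$. After rescaling, $Z_{2/3}$ is an observation of $s/\sqrt6$ in unit noise. A larger amplitude cannot increase the conditional entropy, so (20) follows.

### C. Two shells

Suppose that, along a sequence $\gamma\to\infty$, some schemes have MSE at most $e^{-2n}$, where $n=\gamma/G$ and $G>0$ is fixed.

For $0<x<1$, consider the grids $\{M_x(1+(i+u)/N_x):0\le i<N_x\}$ with $u\in[0,1)$. They partition $[M_x,2M_x)$. By (5) and (10), on at least one of them the average conditional MSE is at most
$$M_x^\alpha e^{-2n+o(n)}=M_x^2e^{-2nx+o(n)}.\tag{22}$$
Fix such a grid for each $x$. Let $\mathcal C_x$ be its indexed family of signals, and let $\bar s_x$ be their mean. The bound (22) is $e^{o(n)}$ times the squared grid spacing, so (20) applies to $\mathcal C_x$.

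Fix $0<y<x<1$, and write $\Pr_x$ for probability when a uniformly chosen signal of $\mathcal C_x$ is sent. Since $M_x/M_y\to0$, (22) and Chebyshev's inequality give
$$\begin{aligned}\Pr\nolimits_x[\psi(V)\ge M_y/2]&\le e^{-n[2x+2k(x-y)]+o(n)},\\\Pr\nolimits_y[\psi(V)<M_y/2]&\le e^{-2ny+o(n)}.\end{aligned}\tag{23}$$
We will deduce that
$$\gamma-\langle\bar s_x,\bar s_y\rangle\ge nK(x,y)-o(n).\tag{24}$$

Write $K=K(x,y)$, and let $t$ minimize $K_t(x,y)$. It lies in $(0,1/2)$, because $K_t$ diverges at $0$ and has derivative $4(A_1-A_2)>0$ at $1/2$. Set
$$a=\max(t,1/\sqrt6),\qquad a'=1-t,\qquad\Delta_0=K-\frac x{a^2}-\frac y{a'^2}.$$
If $P(t)$ is the numerator in (6), stationarity gives $P-tP'=t^2K$ and $P+(1-t)P'=(1-t)^2K$. Substituting $b(t)=2t/a-t^2/a^2$ and $b'(t)=2(a-t)/a^2$, these become
$$t^2\Big(\frac y{a'^2}+\Delta_0\Big)=2y,\qquad\frac{(1-a)^2x}{a^2}+(1-t)^2\Delta_0=2x+2k(x-y).\tag{25}$$

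Run the observation processes for $\mathcal C_x$ at amplitude $a$ and for $\mathcal C_y$ at amplitude $a'$, driven by the *same innovation* $B$. This coupling is due to Eldan [11]; see also [12]. Primes will refer to $\mathcal C_y$. Given $B$, draw $I$ and $I'$ from the two terminal posteriors, and define $W$ and $W'$ by (17).

Each system separately has the law described in Section V-A. In particular, $W$ is a Brownian motion in the filtration of $(I,B)$, and $W'$ is one in the filtration of $(I',B)$. Both $m$ and $m'$ are adapted to $B$.

By (20), the nonnegative variable $-\ln\pi_1(I)$ has mean $o(n)$, and likewise for $I'$. Hence (18) gives
$$\frac1{2n}\int_0^1\|s-m\|^2d\tau\to\frac x{a^2},\qquad\frac1{2n}\int_0^1\|s'-m'\|^2d\tau\to\frac y{a'^2}\quad\text{in }L^1.\tag{26}$$
We have $\mathbb E\|m_\tau\|^2\le\gamma-\mathbb E\|s-m_\tau\|^2$, and similarly for $m'$. Moreover, by (17),
$$\mathbb E\langle m_\tau,m'_\tau\rangle=\langle\bar s_x,\bar s_y\rangle+aa'\int_0^\tau\mathbb E[\operatorname{tr}(\Sigma\Sigma')]\ge\langle\bar s_x,\bar s_y\rangle.$$
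Therefore $\Delta=\frac1{2n}\int_0^1\|m-m'\|^2d\tau$ satisfies
$$\mathbb E[\Delta]\le\frac{\gamma-\langle\bar s_x,\bar s_y\rangle}n-\frac x{a^2}-\frac y{a'^2}+o(1).$$

Suppose (24) fails. Then $\mathbb E[\Delta]\le\Delta_0-2\epsilon$ along a subsequence, for some $\epsilon>0$. Since $\Delta\ge0$, Markov's inequality shows that the event $\mathcal B=\{\Delta\le\Delta_0-\epsilon\}$ has probability bounded away from zero.

Consider the artificial output
$$\tilde V=B_1+\int_0^1[tm+(1-t)m']\,d\tau.$$
It can be attributed to either shell. Indeed, $\tilde V=s+W_1+\int w=s'+W_1'+\int w'$, where
$$w=-(1-a)(s-m)-(1-t)(m-m'),\qquad w'=-t(s'-m')+t(m-m').$$
The cross term in $\int\|w\|^2$ is $o_P(n)$, because
$$a\int_0^1\langle s-m,m-m'\rangle\,d\tau=\int_0^1\langle m-m',dB\rangle-\int_0^1\langle m-m',dW\rangle,$$
and each integral on the right has second moment at most $4\gamma$. The same argument applies to $w'$. By (25) and (26), on $\mathcal B$ we therefore have
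$$\frac1{2n}\int_0^1\|w\|^2d\tau\le2x+2k(x-y)-(1-t)^2\epsilon+o_P(1),$$
$$\frac1{2n}\int_0^1\|w'\|^2d\tau\le2y-t^2\epsilon+o_P(1).$$

Along a further subsequence, at least half of the probability of $\mathcal B$ lies in $\{\psi(\tilde V)\ge M_y/2\}$, or at least half lies in its complement. In the first case, (19) applied to $w$ contradicts the first line of (23). In the second case, (19) applied to $w'$ contradicts the second line. This proves (24).

### D. All shells

We finish with Plotkin's averaging argument. For distinct $x_1,\dots,x_l\in(0,1)$, (24) gives
$$0\le\Big\|\sum_i\bar s_{x_i}\Big\|^2\le l^2\gamma-n\sum_{i\ne i'}K(x_i,x_{i'})+o(n).$$
Thus $G\ge l^{-2}\sum_{i\ne i'}K(x_i,x_{i'})$. Uniform measures on such sets, with $l\to\infty$, approximate every probability measure on $[0,1]$ weakly. Since $K$ is continuous, $G\ge\mathcal E$.

If the signals have nonnegative inner products, then $\langle\bar s_x,\bar s_y\rangle\ge0$, and (24) directly gives $G\ge\max K$. These bounds match Sections III and IV, and the theorem is proved. ∎

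## VI. Evaluation of the Exponents

The condition $\alpha\ge10/3$ is the same as $k\le3/2$, so (12) gives $\Theta=\Theta_+=1/6$ in that range. From now on let $\alpha<10/3$, so that $j=(10-3\alpha)/(\alpha-2)>0$.

By homogeneity, $\max K=\max g$, and this exceeds $12$ because $g'(1)<0$. By (13), $g'$ vanishes where
$$t=\frac2{2k+1}=\frac{2(\alpha-2)}{\alpha+2}.$$
For this $t$, (6) reduces to $K_t(1,r)=(2+b(t))/(t(1-t))$, which proves (1).

Any product measure $\mu\times\mu$ gives positive mass to every neighborhood of the diagonal, and $K\le12$ on the diagonal. Hence $\mathcal E<\max K$, that is, $\Theta_+<\Theta$.

For a probability measure $\mu$ with distribution function $F$, applying (15) to $\nu=\mu-\delta_1$ gives
$$\iint\tilde K\,d\mu\,d\mu=12-2\int_0^1\tilde g'F\,dx-8k\int_0^1F^2dx+\iint J(x,y)F(x)F(y)\,dx\,dy.\tag{27}$$
By Section IV-C, the maximum of (27) is $\mathcal E$. Choose $F=(-g')_+/(8k)$ on $[0,1)$, which is nondecreasing and less than $1$. Since $J\ge0$,
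$$\mathcal E\ge12+\frac1{8k}\int_0^1(-g')_+^2\,dr>12.\tag{28}$$
Thus $\Theta<1/6$.

For small $j$ and $h$, (8) reads $g(1-h)=(\sqrt{3+(j+2)h}+\sqrt{3-2h})^2$. It follows that
$$-g'(1-h)=2j-\tfrac83h+O(jh+h^2),\qquad\int_0^1(-g')_+^2\,dr=j^3+O(j^4).$$
By (16) and the monotonicity of $g'$, the maximizing measure is supported on $[x_*,1]$ with $1-x_*=O(j)$. The kernel $J$ is uniformly bounded there, so the last term of (27) is at most $O(j)\int F^2$. Completing the square gives
$$\mathcal E\le12+\frac1{8k-O(j)}\int_0^1(-g')_+^2\,dr.$$
Together with (28), this yields $\mathcal E=12+j^3/12+O(j^4)$. Hence $\Theta=1/6-j^3/864+O(j^4)$, which is (2).

Finally, let $k\to\infty$. We always have $K\ge2k|x-y|$, and the choice $t=k^{-1/2}$ gives $K\le2k|x-y|+O(\sqrt k)$ uniformly. The quantity $\iint|x-y|\,d\mu\,d\mu=2\int F(1-F)$ has maximum $1/2$. Therefore $\mathcal E\sim k$ and $\max K\sim2k$, which proves (3).

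## VII. Comparison with Prior Work

The distortion bound of Sevinç and Tuncel [1] for a point density $\lambda$ contains both the Bennett integral and the second moment of $\lambda$. By Hölder's inequality,
$$\int f(z)^{1/3}|z|^{4/3}dz\le\Big(\int\frac{f(z)}{\lambda(z)^2}\,dz\Big)^{1/3}\Big(\int z^2\lambda(z)\,dz\Big)^{2/3}.$$
Under (5), the left side diverges when $\alpha<6$, so their bound is then infinite for every compander. Our results separate two causes of this failure. For $10/3\le\alpha<6$, the exponent $1/6$ is still achievable. For $2<\alpha<10/3$, no scheme achieves it. Since (4) follows from $\mathbb E|X|^\alpha<\infty$, *a finite moment of order $10/3$ guarantees that the exponent $1/6$ is achievable, and no lower moment does.*

The analog PPM of Lev and Khina [5] uses rectangular pulses, whose correlations are nonnegative. Under (4) and (5), its exponent is therefore at most $\Theta_+$, whatever compander and receiver are used. The same holds for orthogonal signaling. Near the threshold, (1) becomes
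$$\Theta_+=\frac16\Big[1-\Big(\frac{10-3\alpha}{\alpha+2}\Big)^2\Big].$$
This loss is quadratic in $10-3\alpha$, whereas the unavoidable loss (2) is cubic. As $\alpha\downarrow2$, (3) shows that nonnegative correlations asymptotically double the energy needed for a given small distortion.

Burnashev's converse [3] concerns a bounded parameter. Applied to a bounded part of the source, it gives only $\Theta\le1/6$. The converse of Section V does not use that result, and is strictly stronger for $2<\alpha<10/3$.

Dividing a source into classes with different levels of protection goes back to Csiszár [13]. Placing a special signal opposite the rest of a codebook appears in the red alert problem [14]. Here the classes form a continuum, and their joint placement is governed by the maximizing measure in (9).

The peak energy constraint, which is the one imposed in [1] and [5], is essential to the threshold. Under an average constraint, use orthogonal centers in Section III. Give the codewords of shells $x\ge1-\epsilon$ the energy $n\max_{x,y\ge1-\epsilon}K(x,y)$, and give all others the energy $2n\max K$. The distance condition in (11) still holds, and the other shells have vanishing probability. Letting $\epsilon\to0$ shows that $1/6$ is then achievable under (4) for every $\alpha>2$.
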